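# A Short Convergence Proof for Hybrid Gradient Compression, with a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback allows federated learning (FL) systems to train with heavily compressed gradients. Hu, Jiang and He state an explicit $\mathcal O(1/\sqrt T)$ bound for their hybrid gradient compression (HGC) algorithm, assuming a smooth objective and bounded, unbiased stochastic gradients. We show that their inequality is false as printed, already at a sparsification ratio of 0.1%. Under the same assumptions, we prove a corrected $\mathcal O(1/\sqrt T)$ bound for every contraction coefficient $\gamma<1$, every horizon $T$ and every learning rate $c/\sqrt T$. Its dependence on $\gamma$ has the best possible order for a bound of this form. The proof consists of a one-line induction and one estimate of a line integral, with no second moments of the compression error and no Young's inequality. We also recover the printed inequality when $\gamma\le 1/4$ and, with a few more lines, when $T$ exceeds an explicit threshold.

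## 1 Introduction

Communication often limits the speed of FL training, so clients compress their gradients and keep the discarded part for later rounds [Seide *et al.*, 2014]. HGC [Hu *et al.*, 2024] combines this error feedback with a shared sparsification mask, quantization and lossless coding. Its guarantee concerns

$$A_T:=\frac1T\sum_{t=0}^{T}\mathbb E\|\nabla f(\mathbf x^t)\|^2 .$$

Let $L$ be the smoothness constant, $G$ the bound on the stochastic gradients, $\gamma\in[0,1]$ the contraction coefficient of the compressor, and $\Delta=f(\mathbf x^0)-\inf f$. For a learning rate $\eta=c/\sqrt T<\min\{1,1/(\sqrt2\gamma)\}$, Theorem 1 of that paper asserts

$$A_T\le\frac1{\sqrt T}\left(\frac{4\Delta}{c}+\frac{16c\gamma^4L^2G^2}{1-2\eta^2\gamma^2}+2cLG^2\right).\tag{1}$$

This statement cannot be proved in full, because it is false. For $\eta\le1/2$, its right-hand side stays bounded as $\gamma\to1$, although the clients may then transmit almost nothing. For $\gamma<1$ we prove instead

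$$A_T\le\frac1{\sqrt T}\left(\frac{\Delta}{c}+\frac{cLG^2}{1-\sqrt\gamma}\right).\tag{2}$$

We make three contributions, all under the smoothness and bounded-gradient assumptions of Hu *et al.*

- We give a short proof of (2) for all $\gamma<1$, $c>0$ and $T\ge1$. It removes several steps from the usual error-feedback analysis.
- We prove (1) itself, even without its middle term, when $\gamma\le1/4$, and when $\gamma<1$ and $T\ge4c^2L^2\gamma^2/(1-\sqrt\gamma)^4$.
- We refute (1) in general. We also show that the coefficient in (2) has the right order as $\gamma\to1$, and that the threshold on $T$ cannot be lowered by more than an absolute factor.

Section 2 sets up the recursion and reviews earlier proofs. Section 3 explains the idea, Section 4 states the results, and Section 5 concludes. The whole proof of (2) is Appendix A, and the other proofs are in Appendix B.

## 2 Backgrounds

There are $n$ clients with differentiable losses $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1n\sum_i f_i$ is bounded below. In round $t$, client $i$ computes a stochastic gradient $\mathbf g_i^t$ at $\mathbf x^t$ and adds its error buffer $\mathbf m_i^t$. Starting from a fixed $\mathbf x^0$ and $\mathbf m_i^0=\mathbf 0$,

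$$\mathbf v_i^t=\mathbf m_i^t+\mathbf g_i^t,\qquad \mathbf u_i^t=\mathrm{comp}(\mathbf v_i^t),\qquad \mathbf m_i^{t+1}=\mathbf v_i^t-\mathbf u_i^t,\qquad \mathbf x^{t+1}=\mathbf x^t-\eta\,\mathbf u^t.\tag{3}$$

A symbol without a client index denotes the average over the clients. The compressor may be random, may change between rounds, and may depend on the other clients' vectors, as a shared mask does.

We take (3) from Sections 2 and 3 of [Hu *et al.*, 2024], which adopt the error feedback of [Karimireddy *et al.*, 2019]. Prediction, encoding and the broadcast of the sparse average are lossless, so they do not affect the iterates. The empirical momentum adjustment of HGC does not appear in its theorem and is not modeled here. The appendices of that paper were not available to us, and we use none of its results.

Earlier work relates to ours in three ways.

**Virtual iterates.** Analyses of error feedback follow the point $\mathbf x^t-\eta\mathbf m^t$ [Stich *et al.*, 2018; Alistarh *et al.*, 2018], an instance of perturbed iterate analysis [Mania *et al.*, 2017]. We keep this device. The closest work, and the simplest non-convex proof we know, is Lemma 3 with Theorem II of [Karimireddy *et al.*, 2019]. A version for several clients is in Appendix K of [Fatkhullin *et al.*, 2023].

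That proof first bounds the second moment of the buffer, using Young's inequality with a tuned weight. It then applies the descent lemma at the virtual iterate, separates the gradient mismatch by a second Young's inequality, and absorbs a gradient term into the left-hand side. Sharper theories for other assumptions appear in [Stich and Karimireddy, 2019; Berg Thomsen *et al.*, 2026].

**Unsquared error bounds.** Bounding the buffer by the triangle inequality is also known [Alistarh *et al.*, 2018; Moayedikia, 2026]. Bai *et al.* [2026] do so in expectation for a minimax algorithm. Bounding a cross term by the product of the gradient and buffer sizes appears in the non-smooth convex analysis of [Karimireddy *et al.*, 2019]. Défossez *et al.* [2022] obtain a bound resembling (2) for momentum SGD. Our observation is that these cruder tools, applied inside one line integral, already give the best coefficient available in a bound of this form, up to a constant.

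**Lower bounds.** Huang *et al.* [2022] prove general lower bounds for compressed training by limiting how fast coordinates become nonzero. Our first counterexample is an elementary use of that idea.

Table 1 compares the ingredients of the proofs.

| Ingredient | Karimireddy *et al.* | Theorem 1 (all $T$) | Theorem 2 (large $T$) |
|---|---|---|---|
| Virtual iterate | ✓ | ✓ | ✓ |
| Second moment of the buffer | ✓ | | ✓ |
| Young's inequality for the buffer | ✓ | | |
| Separate descent and mismatch steps | ✓ | | ✓ |
| Young's inequality for the mismatch | ✓ | | |
| Absorption of a gradient term | ✓ | | ✓ |

Table 1: Comparison of convergence proofs.

## 3 The Line-Integral Argument

By unbiasedness, $\eta TA_T$ is the expectation of $\sum_t\langle\nabla f(\mathbf x^t),\eta\mathbf g^t\rangle$. We read this as a Riemann sum.

**Path.** The virtual iterates are the vertices of a polygon that starts at $\mathbf x^0$ and has edges $-\eta\mathbf g^t$. The integral of $-\nabla f$ along any path from $\mathbf x^0$ is at most $\Delta$.

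**Sample points.** The sum evaluates $\nabla f$ at $\mathbf x^t$, which need not lie on the $t$-th edge. Contraction keeps it within expected distance $\eta G/(1-\sqrt\gamma)$ of every point of that edge.

**Error.** On each edge, the sum and the integral differ by at most $L$ times this distance times the edge length, which is at most $\eta G$. This produces the second term of (2). The discretization error and the compression error are thus covered by the same use of smoothness.

## 4 Analysis

We first describe the admissible compressors, then state the convergence bounds and their limits. Let $\mathcal F_t$ be the history before round $t$.

### 4.1 Condition on the Compressor

The compressor has *contraction coefficient* $\gamma$ if, for all $i$ and $t$,

$$\mathbb E\big[\|\mathbf v_i^t-\mathbf u_i^t\|^2\,\big|\,\mathcal F_t,\mathbf g_1^t,\dots,\mathbf g_n^t\big]\le\gamma\|\mathbf v_i^t\|^2.\tag{4}$$

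This includes the equality by which Hu *et al.* define $\gamma$. Sending nothing satisfies (4) with $\gamma=1$, so that value must be excluded. For $\gamma<1$ we write

$$\rho=\sqrt\gamma,\qquad B=\frac{\rho}{1-\rho},\qquad\text{so that}\qquad \rho(B+1)=B,\quad B+1=\frac1{1-\rho}.$$

The HGC compressor keeps $k$ coordinates, groups the nonzero ones into levels of constant sign, and replaces each entry by the mean of its level.

**Lemma 1** (Strict contraction)**.** *The HGC compressor satisfies (4) with $\gamma=1-1/d$ if the mask is the client's own top-$k$ mask or a fresh uniform random-$k$ mask, shared or not. It satisfies (4) with $\gamma=1-1/(nd)$ if all clients share the top-$k$ mask of one client, drawn uniformly afresh in each round.*

**Remark.** The lemma only supplies examples, and the convergence proofs do not use it. The mask of a deterministically chosen client can miss the support of another client's vector. For that rule, $\gamma<1$ is a hypothesis on the run.

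### 4.2 Convergence Analysis

**Assumption 1** (Smoothness)**.** *For all $\mathbf x,\mathbf y\in\mathbb R^d$, $\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|$.*

**Assumption 2** (Unbiased and bounded gradients)**.** *For all $i$ and $t$, $\mathbb E[\mathbf g_i^t\mid\mathcal F_t]=\nabla f_i(\mathbf x^t)$ and $\|\mathbf g_i^t\|\le G$.*

**Theorem 1** (Corrected convergence bound)**.** *Let Assumptions 1 and 2 hold, and let (4) hold with $\gamma<1$. For every $T\ge1$ and $c>0$, the iterates (3) with $\eta=c/\sqrt T$ satisfy*

$$\frac1T\sum_{t=0}^{T}\mathbb E\|\nabla f(\mathbf x^t)\|^2\le\frac1{\sqrt T}\left(\frac{\Delta}{c}+\frac{cLG^2}{1-\sqrt\gamma}\right).$$

**Remark.** Assumptions 1 and 2 are those of Hu *et al.* We need no upper limit on the learning rate, and no independence or similarity between clients. The proof uses (4) only through $\mathbb E\|\mathbf m_i^{t+1}\|\le\rho\,\mathbb E\|\mathbf v_i^t\|$. It therefore also covers compressors that satisfy this first-moment condition but whose error has infinite variance.

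**Theorem 2** (The printed bound)**.** *In the setting of Theorem 1, suppose that $\gamma\le1/4$ or $\eta LB^2\le1/2$. Then*

$$A_T\le\frac1{\sqrt T}\left(\frac{2\Delta}{c}+2cLG^2\right).$$

*In particular, (1) holds in both cases whenever $\eta<\min\{1,1/(\sqrt2\gamma)\}$.*

**Remark.** The second condition is equivalent to $T\ge4c^2L^2\gamma^2/(1-\sqrt\gamma)^4$. Thus (1) holds for all large $T$ once $c$, $L$ and $\gamma<1$ are fixed. The fact that $\gamma$ eventually leaves the leading term is due to Karimireddy *et al.* [2019], who need only a second-moment bound on the gradients. Our proof of this case follows their comparison of gradients.

### 4.3 Limits of the Printed Bound

**Proposition 1** (Counterexamples)**.** *The following hold for instances of (3) satisfying Assumptions 1 and 2 and condition (4).*

*(a) Inequality (1) fails on an instance with an admissible learning rate, $\gamma=0.999$, and the HGC compressor with $k/d=0.1\%$. The shared mask can be top-$k$ or random-$k$.*

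*(b) Let $\gamma=1-1/d$ with $d\ge32$. If $A_T\le(4\Delta/c+KcLG^2)/\sqrt T$ for all instances with this $\gamma$, $L=1$ and $\eta\le1/2$, then $K>1/(64(1-\gamma))$.*

*(c) For all $\gamma<1$ and $\eta\le10^{-5}$ with $\eta B^2\ge10^6$, inequality (1) fails for some horizon $T$ and some instance with $L=1$.*

**Remark.** In the range of (b), inequality (1) would allow $K=34$. Theorem 1 gives $K=1/(1-\sqrt\gamma)\le2/(1-\gamma)$, which is optimal up to an absolute factor. By (c), the constant $1/2$ in Theorem 2 cannot be replaced by $10^6$, even if only (1) is wanted.

## 5 Conclusion

For smooth objectives, bounded unbiased gradients and a compressor with $\gamma<1$, the $\mathcal O(1/\sqrt T)$ rate of HGC follows from comparing a sum with a line integral. The published inequality is false in general, but it holds for $\gamma\le1/4$ and for long horizons. Inequality (2) replaces it for all horizons and learning rates.

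## A Proof of Theorem 1

By (4), Jensen's inequality and the triangle inequality, $\mathbb E\|\mathbf m_i^{t+1}\|\le\rho\,(\mathbb E\|\mathbf m_i^t\|+G)$. Since $\rho(B+1)=B$, induction gives $\mathbb E\|\mathbf m_i^t\|\le BG$, and hence $\mathbb E\|\mathbf m^t\|\le BG$.

Put $\mathbf y^t=\mathbf x^t-\eta\mathbf m^t$. By (3), $\mathbf y^0=\mathbf x^0$ and $\mathbf y^{t+1}=\mathbf y^t-\eta\mathbf g^t$. For $s\in[0,1]$, the point $\mathbf y^t-s\eta\mathbf g^t$ is within $\eta(\|\mathbf m^t\|+sG)$ of $\mathbf x^t$, so

$$\frac{f(\mathbf y^t)-f(\mathbf y^{t+1})}{\eta}=\int_0^1\langle\nabla f(\mathbf y^t-s\eta\mathbf g^t),\mathbf g^t\rangle\,ds\ \ge\ \langle\nabla f(\mathbf x^t),\mathbf g^t\rangle-\eta LG\Big(\|\mathbf m^t\|+\frac G2\Big).\tag{5}$$

Sum over $t=0,\dots,T$ and take expectations. The left-hand side telescopes to at most $\Delta/\eta$, and the last inner product has mean $\mathbb E\|\nabla f(\mathbf x^t)\|^2$. Since $\mathbf m^0=\mathbf 0$,

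$$TA_T\le\frac\Delta\eta+\eta LG^2\Big(TB+\frac{T+1}2\Big)\le\frac\Delta\eta+\frac{T\eta LG^2}{1-\rho}.$$

Divide by $T$ and substitute $\eta=c/\sqrt T$. ∎

## B Proofs of the Other Results

### B.1 Proof of Theorem 2

If $\gamma\le1/4$, then $1/(1-\rho)\le2$ and Theorem 1 gives the claim.

Now let $\eta LB^2\le1/2$. The induction of Appendix A, run in the norm $(\mathbb E\|\cdot\|^2)^{1/2}$, gives $\mathbb E\|\mathbf m^t\|^2\le B^2G^2$. By smoothness, the integral in (5) is also at least $\langle\nabla f(\mathbf y^t),\mathbf g^t\rangle-\eta LG^2/2$. Put $a_t=(\mathbb E\|\nabla f(\mathbf x^t)\|^2)^{1/2}$. Since $\mathbf y^t$ is $\mathcal F_t$-measurable, unbiasedness, smoothness and Cauchy–Schwarz give

$$\mathbb E\langle\nabla f(\mathbf y^t),\mathbf g^t\rangle=\mathbb E\langle\nabla f(\mathbf y^t),\nabla f(\mathbf x^t)\rangle\ge a_t^2-\eta LBG\,a_t.$$

The last term can be omitted at $t=0$, where $\mathbf y^0=\mathbf x^0$. Summing as before and using $\sum_{t=1}^Ta_t\le T\sqrt{A_T}$, we get

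$$A_T\le D+\eta LBG\sqrt{A_T},\qquad D:=\frac{\Delta}{\eta T}+\eta LG^2.$$

The hypothesis gives $(\eta LBG)^2\le D/2$. If $A_T>2D$, both terms on the right would be less than $A_T/2$, which is impossible. Hence $A_T\le2D$, as claimed. ∎

### B.2 Proof of Lemma 1

We apply the scaled-sign computation of [Karimireddy *et al.*, 2019] to each level. Let $S\mathbf v$ be the masked vector and let $\mathcal I_l$ be its nonempty levels. Each level has at most $k$ entries, all of one sign, so

$$\|\mathbf v-\mathrm{comp}(\mathbf v)\|^2=\|\mathbf v\|^2-\sum_l\frac1{|\mathcal I_l|}\Big(\sum_{j\in\mathcal I_l}v_j\Big)^2\le\|\mathbf v\|^2-\frac1k\|S\mathbf v\|^2.$$

A client's own top-$k$ mask and a uniform random-$k$ mask both give $\mathbb E\|S\mathbf v\|^2\ge\frac kd\|\mathbf v\|^2$. Under the last rule of the lemma, each client's own mask is chosen with probability $1/n$, so $\mathbb E\|S\mathbf v\|^2\ge\frac k{nd}\|\mathbf v\|^2$. ∎

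### B.3 Proof of Proposition 1

**Parts (a) and (b).** Take $T=d$, $k=1$, $\mathbf x^0=\mathbf 0$, exact gradients, and identical clients with

$$f_i(\mathbf x)=f(\mathbf x)=\frac1{Ld}\sum_{j=1}^d\sin(L\sqrt d\,x_j).$$

Then $\partial_jf=\cos(L\sqrt d\,x_j)/\sqrt d$, so the assumptions hold with $G=1$ and $\Delta=1/L$. The quantizer is exact on a single coordinate. Since the clients are identical, both shared masks satisfy (4) with $\gamma=1-1/d$, and the random mask gives equality.

At most $t$ coordinates of $\mathbf x^t$ are nonzero. Therefore $\|\nabla f(\mathbf x^t)\|^2\ge1-t/T$, and $A_T>1/2$ for every learning rate.

For (a), take $d=1000$, $L=1/4$ and $c=4$. Then $\eta^2=0.016$, which is admissible. The right-hand side of (1) is at most $(4+4/0.968+2)/\sqrt{1000}<1/3$.

For (b), take $L=1$ and $\eta=16/d\le1/2$. The assumed bound gives $1/2<1/4+16K/d$, so $K>d/64$.

**Part (c).** Take $d=1$, $n=2$, $x^0=0$ and exact gradients, with

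$$f'(x)=\max\{-1,\min\{1,x\}\},\qquad f_1(x)=f(x)+2x,\qquad f_2(x)=f(x)-2x.$$

Thus $L=1$, $G=3$ and $\Delta=0$. Let $\mathrm{comp}(v)=v-\rho|v|$, which gives equality in (4). For $v\ne0$ its value lies strictly between $0$ and $2v$, so it belongs to the class of quantizers that Hu *et al.* admit.

Put $T=\lfloor B/2\rfloor$. Since $B^2\ge10^{11}$, we have $T\ge0.4B$. Also $\rho^T\ge1-T(1-\rho)\ge1/2$. Both buffers are nonnegative, and $g_1^t\ge1$ gives $m_1^{t+1}\ge\rho(m_1^t+1)$. Hence $m_1^t\ge t\rho^t$, and the average buffer satisfies $m^t\ge t/4$ for $t\le T$.

Suppose that (1) holds. Then $A_T\le34\eta G^2=306\eta<1/256$, so $\sum_{s<T}|f'(x^s)|\le T\sqrt{A_T}\le T/16$. For $T/2\le t\le T$, recursion (3) now gives

$$x^t=\eta\Big(m^t-\sum_{s<t}f'(x^s)\Big)\ge\frac{\eta T}{16}.$$

There are at least $T/2$ such $t$, so $A_T\ge\frac12\min\{1,\eta T/16\}^2$. Since $A_T<1/2$, the minimum equals $\eta T/16$. It follows that

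$$A_T\ge\frac{\eta^2T^2}{512}\ge\frac{0.16\,\eta B^2}{512}\,\eta\ge312.5\,\eta,$$

which contradicts $A_T\le306\eta$. ∎
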